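\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Gaussian Deconvolution of Log-concave Distributions\\ from Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Gaussian deconvolution is free of the curse of dimensionality when the signal is log-concave. Suppose that we observe i.i.d.\ copies of $X+\sigma G$, where $X$ has an arbitrary unknown log-concave law on $\R^d$ with covariance at most the identity, and $G$ is an independent standard Gaussian. We prove that $d^{\mathrm{poly}((1+\sigma)/\varepsilon)}$ observations determine the law of $X$ up to Wasserstein error $\varepsilon\sqrt d$, that is, error $\varepsilon$ per coordinate. Existing nonparametric guarantees need exponentially many observations in $d$. Together with our lower bounds, this shows that the sample complexity at unit noise is $d^{(1/\varepsilon)^{\Theta(1)}}$. The main tool is a dimension-free reverse data-processing inequality: for $\varepsilon\le1$, two log-concave laws at distance $\varepsilon\sigma\sqrt d$ are still at distance at least $e^{-82/\varepsilon^2}\sigma\sqrt d$ after the noise is added. The exponent is optimal up to logarithmic factors. We prove the inequality by showing that the difference of the two score functions keeps a low frequency along the heat flow.
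\end{abstract}

\section{Introduction}

Recovering a distribution from noisy samples is a basic task in measurement-error models and empirical Bayes. It has gained new importance with the training of generative models on corrupted data \cite{DDD,LWY}. In the standard model one observes
\begin{equation}\label{eq:model}
Y_i=X_i+\sigma G_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i$ are drawn from an unknown law $\mu$ on $\R^d$, the $G_i$ are standard Gaussian, all variables are independent, and $\sigma$ is known. We ask whether a broad nonparametric class of laws $\mu$ can be recovered from a number of samples polynomial in $d$, when the noise is as strong as the signal or stronger.

There are two obstacles. The first is that noise erases fine detail, so rates are logarithmic in $n$ even on the line \cite{CH,Fan}. The second is that in high dimension noise also erases large differences. Let $\nu$ be uniform on $\lfloor e^d\rfloor$ random standard Gaussian points. By the rate--distortion bound, $\nu$ is at Wasserstein distance at least $\sqrt d/e$ from the standard Gaussian. After unit noise is added, the two laws are exponentially close, by soft covering \cite{HV}. Thus even a very accurate estimate of the noisy law may say little about the clean one.

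We prove that log-concavity removes the second obstacle. The log-concave class contains the uniform laws on all convex bodies and all Gibbs measures with convex potentials. For any two such laws and $0<\varepsilon\le1$, Theorem~\ref{thm:reverse} states that
\[
W_2(\mu,\nu)\ge\varepsilon\sigma\sqrt d
\quad\Longrightarrow\quad
W_2\bigl(\mu*\mathcal N(0,\sigma^2I),\,\nu*\mathcal N(0,\sigma^2I)\bigr)\ge e^{-82/\varepsilon^2}\sigma\sqrt d .
\]
No smoothness, strong convexity or normalization is assumed. From this we obtain an estimator with error $\varepsilon\sqrt d$ that uses $d^{\mathrm{poly}((1+\sigma)/\varepsilon)}$ samples whenever $\Cov(\mu)\preceq I$ (Theorem~\ref{thm:main}). The exponent of $d$ must grow polynomially in $1/\varepsilon$ (Theorem~\ref{thm:lower}). These results concern sample complexity; the estimator is not computationally efficient.

The argument has four parts. 1) Each noisy law is written as the image of a Gaussian under a map whose Jacobian rarely has large singular values. 2) This yields a finite cover of the noisy laws whose metric entropy grows only quasi-polynomially with the precision. 3) Lipschitz tests select a good member of the cover. 4) The reverse inequality transfers the guarantee to the clean law.

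\subsection{Related Works}

Earlier work falls into two groups: statistical results on deconvolution and shape constraints, and analytic results on the heat flow.

In a fixed dimension, the Wasserstein rate of Gaussian deconvolution under moment conditions is $(\log n)^{-1/2}$ \cite{CCDM,DM}. Bounds for the nonparametric maximum likelihood estimator are given in \cite{SGS}. These results do not restrict the shape of $\mu$, so by the example above they cannot give small error per coordinate until $n$ is exponential in $d$. Log-concave density estimation without noise has been studied in Hellinger distance, where the exponent of the rate is of order $1/d$ \cite{KS,KDR}. Saberi et al.\ \cite{SNMK} learn a noisy simplex by selecting among the noisy laws, and return to the clean laws using the low-frequency Fourier energy of differences of densities; see also \cite{BN}. We use the same two-stage scheme. Our frequency is a Rayleigh quotient of the difference of scores under the noisy law, and this is what makes the bounds independent of $d$. To our knowledge, no subexponential sample bound was known for deconvolving the log-concave class.

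Monotonicity of Rayleigh quotients is the classical route to backward uniqueness for parabolic equations \cite{AN,BT}. Klartag and Putterman \cite{KP} proved such monotonicity for density ratios along the heat flow of a log-concave measure. It gives log-convexity of the $\chi^2$-divergence, while Klartag and Ordentlich \cite{KO} left the analogue for relative entropy unproved. The $\chi^2$-divergence can be exponentially large or infinite at the distances relevant here. We extend the computation of \cite{KP} to the nonlinear equation for scores, and obtain an approximate log-convexity of the relative Fisher information of two log-concave laws.

Our cover uses the heat-flow transport of Kim and Milman \cite{KM}. It also uses an eigenvalue estimate and a majorization argument of Klartag and Lehec \cite{KL}, who build on Guan \cite{Guan}. Bounds on higher derivatives of scores were used for polynomial approximation in \cite{GKL}. The entropy of Lipschitz functions under log-concave measures is studied in \cite{BK}.

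Section~\ref{sec:notation} fixes the notation and the problem. Section~\ref{sec:main} states the results and proves the reverse inequality, and Section~\ref{sec:conc} lists open questions. The remaining proofs are in the appendices.

\section{Notation and Definitions}\label{sec:notation}

Throughout, $d\ge2$. The letters $C,c$ denote positive universal constants that may change between lines. We write $G$ for a standard Gaussian vector independent of everything else, $\gamma$ for its law, and $W_1,W_2$ for the Euclidean Wasserstein distances. A law is \emph{log-concave} if it has a log-concave density on an affine subspace. It is \emph{$\kappa$-strongly log-concave} if that density times $e^{\kappa|x|^2/2}$ is still log-concave. It is \emph{isotropic} if it has mean zero and covariance $I$.

Let $X\sim\mu$ be log-concave. We write $\mu_s$ for the law of $Y_s=X+\sqrt s\,G$. For $s>0$ it has a log-concave density $e^{-V_s}$, and
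\begin{equation}\label{eq:tweedie}
\nabla V_s(y)=\frac{y-\E[X\mid Y_s=y]}{s},\qquad
0\preceq\nabla^2V_s(y)=\frac Is-\frac{\Cov(X\mid Y_s=y)}{s^2}\preceq\frac Is .
\end{equation}
The heat equation is the continuity equation of the Lipschitz field $\frac12\nabla V_s$. Hence the flow $dy/ds=\frac12\nabla V_s(y)$ carries the laws $\mu_s$ to one another \cite{KM}.

We also use the rescaled variables $s=e^{2\tau}$ and $x=y/\sqrt s$. Let $\pi_\tau=\pi^\mu_\tau$ be the law of $e^{-\tau}X+G$, so that $\pi_0=\mu_1$. The flow becomes
\begin{equation}\label{eq:flow}
\frac{dx}{d\tau}=-b_\tau(x),\qquad b_\tau(x)=\E\bigl[e^{-\tau}X\mid e^{-\tau}X+G=x\bigr].
\end{equation}
Here $\nabla b_\tau$ is the conditional covariance of $e^{-\tau}X$, and $0\preceq\nabla b_\tau\preceq I$. The potential of $\pi_\tau$ has Hessian $I-\nabla b_\tau$. We denote by $\Phi^\mu_\tau$ the flow map from time $\tau$ to time $\tau-1$. It pushes $\pi_\tau$ to $\pi_{\tau-1}$.

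For a matrix, $\|\cdot\|_p$ is the $\ell_p$ norm of its singular values. For a tensor, $\|\cdot\|_\HS$ is the Euclidean norm of its entries, and $L^2$ norms of tensor fields refer to this norm.

\begin{definition}[Slice norm]
For a tensor $\Theta$ of order at least two on $\R^d$, let $\|\Theta\|_*$ be the largest $\HS$ norm obtained by inserting a unit vector into one slot of $\Theta$.
\end{definition}

We have $\|\Theta\|_\HS\le\sqrt d\,\|\Theta\|_*$. If $\Theta$ and $\Theta'$ are contracted along one index, the result has slice norm at most $\|\Theta\|_*\|\Theta'\|_*$. This follows from $\|AB\|_\HS\le\|A\|_\HS\|B\|_{\mathrm{op}}$, where $A$ is the factor that receives the unit vector.

We use three known results.
\begin{itemize}
\item[(F1)] A $\kappa$-strongly log-concave law is the image of $\gamma$ under a $\kappa^{-1/2}$-Lipschitz map \cite{Caf}. It satisfies $\operatorname{Var}f\le\kappa^{-1}\E|\nabla f|^2$, and the even central moments of its one-dimensional marginals are at most those of $\mathcal N(0,1/\kappa)$ \cite{BL}.
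\item[(F2)] Let $\Pi$ be the projection in $L^2(\gamma)$ onto polynomials of degree less than $K$. For Lipschitz $f$, the Hermite expansion gives $\|f-\Pi f\|_{L^2(\gamma)}\le K^{-1/2}\|\nabla f\|_{L^2(\gamma)}$.
\item[(F3)] There are universal constants $C,\alpha>0$ with the following property. If $X$ is isotropic, log-concave and compactly supported, and $s\ge1$, then the expected number of eigenvalues of $\Cov(X\mid Y_s)$ that are at least $3$ is at most $Cd\exp(-s^\alpha)$. This is the eigenvalue estimate of \cite[Section~5]{KL} at the deterministic localization time $1/s$.
\end{itemize}

\subsection{Problem Definition}

Let $\cC_d$ be the class of log-concave laws on $\R^d$ with covariance at most $I$ and arbitrary mean. Let $\cC_d^\circ$ consist of its centered, compactly supported members.

\begin{definition}[Sample complexity of deconvolution]
For $0<\varepsilon\le1$ and $\sigma\ge0$, let $n^*(d,\varepsilon,\sigma)$ be the least $n$ for which some estimator $\hat\mu$ based on \eqref{eq:model} satisfies
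\[
\mathbb P\bigl[W_2(\hat\mu,\mu)\le\varepsilon\sqrt d\,\bigr]\ge9/10\qquad\text{for every }\mu\in\cC_d .
\]
\end{definition}

An isotropic law is at distance $\sqrt d$ from the point mass at its mean, and $W_2^2$ is additive over independent coordinates. Thus $\varepsilon$ is both the relative error and the root-mean-square error per coordinate.

\section{Statistical Deconvolution of Log-concave Laws}\label{sec:main}

By adding noise and rescaling, it suffices to treat $\sigma=1$. We first outline the proof.

(\emph{Gaussian parametrization}): The maps $\Phi_\tau^\mu$ have dimension-free bounds on all their derivatives. Each $\pi_\tau$ is the image of a Gaussian under a map with few large singular values.

(\emph{Covering}): Under such a law, a smooth map is nearly determined by low-degree Hermite coefficients of its derivatives. Recording these coefficients for $\Phi^\mu_m,\dots,\Phi^\mu_1$ nearly determines $\mu_1$.

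(\emph{Hypothesis selection}): The data identify a log-concave $\hat\mu$ for which $\hat\mu_1$ is within $\delta\sqrt d$ of $\mu_1$.

(\emph{Removing the noise}): The clean laws are then within $C\sqrt{d/\log(1/\delta)}$ of each other. Because $\delta$ must be exponentially small in $1/\varepsilon^2$, the cover needs a mild dependence on $\delta$.

\subsection{Gaussian Parametrization}

\begin{lemma}[Smoothness of the flow]\label{lem:smooth}
For every log-concave $\mu$, $\tau\in\R$ and $j\ge1$, we have everywhere
\[
\|\nabla^jb_\tau\|_*\le j!,\qquad\|\nabla^j\Phi^\mu_\tau\|_*\le j!\,16^j .
\]
Moreover, $\Phi^\mu_\tau$ is $e$-Lipschitz.
\end{lemma}

A law with exponential tails is not a Lipschitz image of a Gaussian, so no uniform Lipschitz bound holds over $\cC_d^\circ$. The following moment bound takes its place.

\begin{lemma}[Moments of the Jacobian]\label{lem:param}
Let $\mu\in\cC_d^\circ$ and $\tau\ge0$. Then $W_2(\pi_\tau,\gamma)\le Ce^{-2\tau}\sqrt d$. Also, some Lipschitz map $F:\R^{2d}\to\R^d$ pushes $\gamma$ to $\pi_\tau$ and satisfies
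\[
\E\|\nabla F(G)\|_p^p\le d\,p^{C_1p}\qquad\text{for all }p\ge2,
\]
where $C_1$ is a universal constant.
\end{lemma}

All lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Covering The Noisy Laws}

\begin{lemma}[Covering smooth maps]\label{lem:compact}
Let $\rho=\pi_\tau^\mu$ with $\mu\in\cC_d^\circ$ and $\tau\ge0$. Let $\mathcal A$ be the set of smooth maps $f:\R^d\to\R^d$ with $\|f\|_{L^2(\rho)}\le10\sqrt d$ and $\|\nabla^jf\|_*\le j!\,16^j$ everywhere for all $j\ge1$. For every integer $k\ge2$, $\mathcal A$ can be partitioned into at most $\exp(d^{k^C})$ sets of $L^2(\rho)$-diameter at most $5e^{-k}\sqrt d$.
\end{lemma}

Applying this lemma once per unit of time gives the cover.

\begin{theorem}[Entropy of the noisy laws]\label{thm:cover}
For $0<\delta\le1/10$ there are $\nu^1,\dots,\nu^M\in\cC_d^\circ$ with $\log M\le d^{C\log^C(1/\delta)}$ such that every centered $\mu\in\cC_d$ satisfies $\min_iW_2(\mu_1,\nu^i_1)\le\delta\sqrt d$.
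\end{theorem}

\subsection{Hypothesis Selection}

We use the minimum-distance method \cite{DL}, with Kantorovich potentials as the tests. The output is itself log-concave, which the last step requires.

\begin{theorem}[Proper learning of the noisy law]\label{thm:select}
Let $0<\delta\le1/10$ and $\mu\in\cC_d$. From $d^{C\log^C(1/\delta)}$ samples of $\mu_1$ one can find $\hat\mu\in\cC_d$ such that $W_2(\mu_1,\hat\mu_1)\le\delta\sqrt d$ with probability at least $9/10$.
\end{theorem}

Theorems~\ref{thm:cover} and~\ref{thm:select} are proved in Appendix~\ref{app:theorems}.

\subsection{Removing The Noise}

Let $\mu\ne\nu$ be arbitrary log-concave laws, and let $e^{-V_s}$ and $e^{-U_s}$ be the densities of $\mu_s$ and $\nu_s$. Put
\[
u_s=\nabla V_s-\nabla U_s,\qquad
J(s)=\int|u_s|^2\,d\mu_s,\qquad
D(s)=\int\|\nabla u_s\|_\HS^2\,d\mu_s .
\]
Thus $J$ is the relative Fisher information. It is positive, since Gaussian convolution is injective. We call $N(s)=D(s)/J(s)$ the \emph{frequency} of the pair. The next theorem says that $J$ decays at essentially the rate $N$, and that a low frequency stays low.

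\begin{theorem}[Monotonicity of the frequency]\label{thm:freq}
For all $s>0$,
\begin{equation}\label{eq:freq}
N(s)\le-\frac{J'(s)}{J(s)}\le N(s)+\frac2s,\qquad N'(s)\le\frac1{4s^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth}, all spatial derivatives of $V_s$ and $U_s$ of order at least two are bounded, locally uniformly in $s$. The densities decay exponentially. This justifies the differentiations and integrations by parts below. Norms and inner products are those of $L^2(\mu_s)$.

Let $L=\Delta-\nabla V_s\cdot\nabla$ act on each coordinate, and let $B=\nabla^2U_s$. By \eqref{eq:tweedie}, $0\preceq B\preceq I/s$. The heat equation gives $\partial_s\nabla V_s=\frac12\Delta\nabla V_s-\nabla^2V_s\nabla V_s$, and likewise for $U_s$. Subtracting the two equations yields
\[
\mathcal Hu=Lu-Bu,\qquad\text{where }\mathcal H=\partial_s+\tfrac12\Delta .
\]
For a time-dependent tensor field $g$, the heat equation also gives
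\[
\frac d{ds}\|g\|^2=\int\mathcal H\bigl(|g|^2\bigr)\,d\mu_s=2\langle g,\mathcal Hg\rangle+\|\nabla g\|^2 .
\]
Set $Q=\langle u,Bu\rangle\in[0,J/s]$. Taking $g=u$ and using $\langle u,Lu\rangle=-D$, we get
\[
J'=-D-2Q .
\]
This proves the first claim.

Now take $g=\nabla u$. Since $\mathcal H$ commutes with $\nabla$,
\[
D'=-2\langle Lu,Lu-Bu\rangle+\|\nabla^2u\|^2 .
\]
Bochner's identity and the convexity of $V_s$ give
\[
\|Lu\|^2=\|\nabla^2u\|^2+\sum_i\langle\nabla u_i,\nabla^2V_s\nabla u_i\rangle\ge\|\nabla^2u\|^2,
\]
where $u_i$ denotes the $i$th coordinate of $u$. Hence $D'\le\|Bu\|^2-\|Bu-Lu\|^2$. We have $\|Bu\|^2\le Q/s$. By Cauchy--Schwarz, $J\|Bu-Lu\|^2\ge\langle u,Bu-Lu\rangle^2=(D+Q)^2$. Therefore
\[
J^2N'=JD'+D(D+2Q)\le\frac{JQ}s-(D+Q)^2+D^2+2DQ=\frac{JQ}s-Q^2\le\frac{J^2}{4s^2}.\qedhere
\]
\end{proof}

To apply this, we show that two distant laws must have a low frequency at some noise level that is not too small.

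\begin{theorem}[Reverse data-processing inequality]\label{thm:reverse}
Let $\mu,\nu$ be log-concave laws on $\R^d$, let $\sigma>0$, and let $0<\varepsilon\le1$. If $W_2(\mu,\nu)\ge\varepsilon\sigma\sqrt d$, then
\[
W_2(\mu_{\sigma^2},\nu_{\sigma^2})\ge e^{-82/\varepsilon^2}\sigma\sqrt d .
\]
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. Let $w=W_2(\mu_1,\nu_1)$ and $r=\varepsilon^2/16$. We may assume $w\le\varepsilon\sqrt d/4$, since otherwise the claim holds.

\emph{Step 1: $J$ is large somewhere.} Couple $y_1\sim\mu_1$ and $z_1\sim\nu_1$ optimally. Let $y_s\sim\mu_s$ and $z_s\sim\nu_s$ follow the flows of $\frac12\nabla V_s$ and $\frac12\nabla U_s$. Since $U_s$ is convex,
\[
\frac d{ds}|y_s-z_s|^2=(y_s-z_s)\cdot\bigl(\nabla V_s(y_s)-\nabla U_s(z_s)\bigr)\ge-|y_s-z_s|\,|u_s(y_s)| .
\]
It follows that $W_2(\mu_r,\nu_r)\le w+\frac12\int_r^1\sqrt{J(s)}\,ds$. On the other hand, $W_2(\mu_r,\nu_r)\ge W_2(\mu,\nu)-2\sqrt{rd}\ge\varepsilon\sqrt d/2$. Thus
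\[
\int_r^1\sqrt{J(s)}\,ds\ge\frac{\varepsilon\sqrt d}2=2\sqrt{rd}.
\]
Let $s_0$ maximize $s^3J(s)$ over $[r,1]$. Since $\int_r^1s^{-3/2}\,ds\le2/\sqrt r$, we obtain
\begin{equation}\label{eq:s0}
s_0^3J(s_0)\ge r^2d .
\end{equation}

\emph{Step 2: the frequency is low from $s_0$ on.} If $s_0>r$, maximality gives $-J'(s_0)/J(s_0)\le3/s_0$, and so $N(s_0)\le3/r$ by \eqref{eq:freq}. If $s_0=r$, then $J(r)\ge d/r$ by \eqref{eq:s0}. Also $\|\nabla u_r\|_{\mathrm{op}}\le1/r$ by \eqref{eq:tweedie}, so $D(r)\le d/r^2$ and $N(r)\le1/r$. In both cases \eqref{eq:freq} gives
\[
N(s)\le\frac3r+\frac1{4r}=\frac{52}{\varepsilon^2}\qquad\text{for all }s\ge s_0 .
\]
Integrate the upper bound on $-J'/J$ from $s_0$ to $3$, and use \eqref{eq:s0} with $s_0\le1$:
\begin{equation}\label{eq:J3}
J(3)\ge J(s_0)\Bigl(\frac{s_0}3\Bigr)^2e^{-156/\varepsilon^2}\ge\frac{r^2d}9\,e^{-156/\varepsilon^2}.
\end{equation}

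\emph{Step 3: back to $W_2$.} Joint convexity of relative entropy, applied to an optimal coupling, gives $\KL(\mu_{s+h}\|\nu_{s+h})\le W_2^2(\mu_s,\nu_s)/(2h)$. By de Bruijn's identity, $\frac d{ds}\KL(\mu_s\|\nu_s)=-J(s)/2$. Since $J$ is non-increasing,
\begin{equation}\label{eq:JW}
J(s+2h)\le W_2^2(\mu_s,\nu_s)/h^2\qquad(s\ge0,\ h>0).
\end{equation}
Take $s=h=1$. With \eqref{eq:J3} this gives
\[
w\ge\frac{\varepsilon^2}{48}\,e^{-78/\varepsilon^2}\sqrt d\ge e^{-82/\varepsilon^2}\sqrt d .\qedhere
\]
\end{proof}

The example in the introduction shows that log-concavity of only one of the two laws is not enough. We can now prove the main result.

\begin{theorem}[Deconvolution from polynomially many samples]\label{thm:main}
For all $d\ge2$, $0<\varepsilon\le1$ and $\sigma\ge0$,
\[
n^*(d,\varepsilon,\sigma)\le d^{\,C((1+\sigma)/\varepsilon)^C}.
\]
The bound is attained by an estimator whose output is log-concave.
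\end{theorem}

\begin{proof}
Let $\bar\sigma=\max\{\sigma,1\}$. Add independent Gaussian noise of variance $\bar\sigma^2-\sigma^2$ to the data, and divide by $\bar\sigma$. The new data have unit noise, the rescaled signal law is still in $\cC_d$, and the required accuracy is $\varepsilon/\bar\sigma$. Apply Theorem~\ref{thm:select} with $\delta=\frac12\exp(-82\bar\sigma^2/\varepsilon^2)$. When it succeeds, Theorem~\ref{thm:reverse} shows that the clean laws are within $(\varepsilon/\bar\sigma)\sqrt d$. Rescaling the output completes the proof.
\end{proof}

The estimate also gives denoisers at every noise level $s$, including levels below that of the data. By \eqref{eq:tweedie} and \eqref{eq:JW}, the posterior means computed from $\mu$ and $\hat\mu$ differ in $L^2(\mu_s)$ by $s\sqrt{J(s)}\le2W_2(\mu,\hat\mu)\le2\varepsilon\sqrt d$, for all $s>0$ simultaneously.

\subsection{Lower Bounds}

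\begin{theorem}\label{thm:lower}
There is a universal $\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$ and $d\ge2$. Put $T=\varepsilon^{-2}/\log^6(1/\varepsilon)$.
\begin{enumerate}
\item[(i)] Some $\mu,\nu\in\cC_d$ satisfy $W_2(\mu,\nu)\ge\varepsilon\sqrt d$ and $W_2(\mu_1,\nu_1)\le e^{-cT}\sqrt d$. Moreover, $n^*(d,\varepsilon,1)\ge e^{cT}/d$.
\item[(ii)] If $d\ge\varepsilon^{-2}$, then $n^*(d,\varepsilon,\sigma)\ge d^{\,c\varepsilon^{-1/5}}$ for every $\sigma\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) shows that the exponent in Theorem~\ref{thm:reverse} is optimal up to logarithms in every dimension. Using (i) when $d<\varepsilon^{-2}$ and (ii) otherwise, we conclude that for all $d\ge2$ and all $\varepsilon$ below a universal constant,
\[
d^{\,c\varepsilon^{-1/5}}\le n^*(d,\varepsilon,1)\le d^{\,C\varepsilon^{-C}}.
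\]

\section{Conclusions}\label{sec:conc}

For every fixed noise level and fixed accuracy per coordinate, all log-concave distributions can be deconvolved from polynomially many samples. The reason is that Gaussian noise shrinks the distance between two log-concave laws by a factor that does not depend on the dimension. Three questions remain open. Our bounds do not identify the power of $1/\varepsilon$ in the exponent of $d$. We do not know whether $\sigma$ must appear in that exponent. Finally, it would be valuable to achieve the same guarantee in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 1967.
\bibitem{BT} C.~Bardos and L.~Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, 1973.
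\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{BN} A.~Boushehrian and A.~Najafi. Robust learnability of sample-compressible distributions under noisy or adversarial perturbations. Preprint, 2025.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{Caf} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.
\bibitem{CCDM} C.~Caillerie, F.~Chazal, J.~Dedecker and B.~Michel. Deconvolution for the Wasserstein metric and geometric inference. \emph{Electron. J. Stat.}, 2011.
\bibitem{CH} R.~J. Carroll and P.~Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 1988.
\bibitem{DDD} G.~Daras, A.~Dimakis and C.~Daskalakis. Consistent diffusion meets Tweedie: training exact ambient diffusion models with noisy data. \emph{ICML}, 2024.
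\bibitem{DM} J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.}, 2013.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 1991.
\bibitem{GKL} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.
\bibitem{Guan} Q.~Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.
\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 2016.
\bibitem{KM} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 2012.
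\bibitem{KL} B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.
\bibitem{KO} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 2023.
\bibitem{KDR} G.~Kur, Y.~Dagan and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.
\bibitem{LWY} H.~Lu, Q.~Wu and Y.~Yu. Stochastic forward-backward deconvolution: training diffusion models with finite noisy datasets. \emph{ICML}, 2025.
\bibitem{SNMK} A.~H. Saberi, A.~Najafi, S.~A. Motahari and B.~H. Khalaj. Sample complexity bounds for learning high-dimensional simplices in noisy regimes. \emph{ICML}, 2023.
\bibitem{SGS} J.~A. Soloff, A.~Guntuboyina and B.~Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. B}, 2025.
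\end{thebibliography}

\appendix

\section{Proof of Theorems}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Every centered member of $\cC_d$ is a $W_2$-limit of members of $\cC_d^\circ$: condition on a large ball, recenter, and shrink by a factor tending to one. Convolution does not increase $W_2$. It therefore suffices to cover $\cC_d^\circ$ with accuracy $\delta\sqrt d/2$.

Fix an integer $m\ge1$. We construct successively finer partitions $\mathcal P_m,\dots,\mathcal P_0$ of $\cC_d^\circ$, where $\mathcal P_m$ has a single cell. Let $w_\tau$ be the supremum of $W_2(\pi^\mu_\tau,\pi^\nu_\tau)$ over pairs $\mu,\nu$ in a common cell of $\mathcal P_\tau$. By Lemma~\ref{lem:param}, $w_m\le Ce^{-2m}\sqrt d$.

Given a cell of $\mathcal P_\tau$ with $\tau\ge1$, pick a member $\mu'$ and set $\rho=\pi^{\mu'}_\tau$. For each $\mu$ in the cell, $\Phi^\mu_\tau$ is $e$-Lipschitz, so
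\[
\|\Phi^\mu_\tau\|_{L^2(\rho)}\le\|\Phi^\mu_\tau\|_{L^2(\pi^\mu_\tau)}+e\,W_2(\pi^\mu_\tau,\rho)\le\sqrt{2d}+2e\sqrt d\le10\sqrt d .
\]
With Lemma~\ref{lem:smooth}, this shows that $\Phi^\mu_\tau$ belongs to the set $\mathcal A$ of Lemma~\ref{lem:compact}. Apply that lemma with $k=2m$, and split the cell according to the part that contains $\Phi^\mu_\tau$. Doing this for every cell defines $\mathcal P_{\tau-1}$.

For $\mu,\nu$ in one new cell,
\begin{align*}
W_2(\pi^\mu_{\tau-1},\pi^\nu_{\tau-1})
&\le e\,W_2(\pi^\mu_\tau,\rho)+\|\Phi^\mu_\tau-\Phi^\nu_\tau\|_{L^2(\rho)}+e\,W_2(\rho,\pi^\nu_\tau)\\
&\le2e\,w_\tau+5e^{-2m}\sqrt d .
\end{align*}
Iterating gives $w_0\le C(2e)^me^{-2m}\sqrt d=C(2/e)^m\sqrt d$. This is at most $\delta\sqrt d/2$ for $m=\lceil C\log(1/\delta)\rceil$. The partition $\mathcal P_0$ has at most $\exp(m\,d^{(2m)^C})$ cells. Since $\pi_0^\mu=\mu_1$, one law from each cell gives the cover.
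\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $\eta=c\delta^3$, and let $\nu^1,\dots,\nu^M$ be the cover of Theorem~\ref{thm:cover} at accuracy $\eta$. Let $\bar\mu$ be the centered translate of $\mu$, and choose $i^*$ with $W_2(\bar\mu_1,\nu^{i^*}_1)\le\eta\sqrt d$.

Let $\hat a$ be the average of the first $\lceil40/\eta^2\rceil$ samples. Since $\Cov(\mu_1)\preceq2I$, Markov's inequality shows that $\hat a$ is within $\eta\sqrt d$ of the mean with probability at least $19/20$. Condition on such an $\hat a$, and subtract it from the remaining samples. Their law $\rho$ satisfies $W_1(\rho,\nu^{i^*}_1)\le2\eta\sqrt d$.

For each pair $j,l$, choose a $1$-Lipschitz $f_{jl}$ with $\int f_{jl}\,d(\nu^j_1-\nu^l_1)=W_1(\nu^j_1,\nu^l_1)$. Each $f_{jl}$ has variance at most $2d$ under $\rho$. By the median-of-means estimator and a union bound, $C\eta^{-2}\log(2M)$ samples give numbers $\hat f_{jl}$ such that $|\hat f_{jl}-\int f_{jl}\,d\rho|\le\eta\sqrt d$ for all pairs, with probability at least $19/20$. Choose
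\[
\hat\imath\in\operatorname*{arg\,min}_i\ \max_{j,l}\Bigl|\hat f_{jl}-\int f_{jl}\,d\nu^i_1\Bigr| ,
\]
and let $\hat\mu$ be the translate of $\nu^{\hat\imath}$ by $\hat a$.

The criterion is at most $3\eta\sqrt d$ at $i^*$, and hence also at $\hat\imath$. Testing with $f_{\hat\imath i^*}$ gives $W_1(\nu^{\hat\imath}_1,\nu^{i^*}_1)\le6\eta\sqrt d$. Therefore $W_1(\nu^{\hat\imath}_1,\bar\mu_1)\le7\eta\sqrt d$.

Let $\xi$ be the distance between the two points in an optimal $W_1$ coupling of these last two laws. Both are centered and log-concave with covariance at most $2I$, so $\E\xi^4\le Cd^2$. By H\"older's inequality,
\[
\E\xi^2\le(\E\xi)^{2/3}(\E\xi^4)^{1/3}\le C\eta^{2/3}d .
\]
Hence $W_2(\hat\mu_1,\mu_1)\le(C\eta^{1/3}+\eta)\sqrt d\le\delta\sqrt d$ when $c$ is small enough. The number of samples used is at most $d^{C\log^C(1/\delta)}$.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

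\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The first bound comes from iterating the Poincar\'e inequality on Appell polynomials. Fix $x$, and let $Z$ have the law of $e^{-\tau}X$ given $e^{-\tau}X+G=x$. This law is $1$-strongly log-concave, and $b_\tau(x+h)=\E[Ze^{h\cdot Z}]/\E e^{h\cdot Z}$. Thus $b_\tau$ is a gradient, and $\nabla^jb_\tau$ is a symmetric tensor. For a symmetric tensor $\Theta$ of order $j$, put
\[
P_\Theta(z)=\Bigl\langle\Theta,\ \nabla_h^j\frac{e^{h\cdot z}}{\E e^{h\cdot Z}}\Big|_{h=0}\Bigr\rangle .
\]
For $j\ge1$ we have $\E P_\Theta(Z)=0$ and $\partial_iP_\Theta=jP_{\Theta[e_i]}$, where $\Theta[e_i]$ has the $i$th basis vector inserted in one slot. By (F1) and induction, $\E P_\Theta(Z)^2\le(j!)^2\|\Theta\|_\HS^2$. For a unit vector $v$, (F1) also gives $\operatorname{Var}(v\cdot Z)\le1$. Hence
\[
\langle\Theta,\nabla^j(v\cdot b_\tau)(x)\rangle=\Cov\bigl(v\cdot Z,P_\Theta(Z)\bigr)\le j!\,\|\Theta\|_\HS ,
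\]
which proves $\|\nabla^jb_\tau\|_*\le j!$.

Next let $\Psi_t$ solve $\partial_t\Psi_t=b_{\tau-t}(\Psi_t)$ with $\Psi_0=\mathrm{id}$, so that $\Psi_1=\Phi^\mu_\tau$. Put $a_j(t)=\|\nabla^j\Psi_t(x)\|_*$. Each term of Fa\`a di Bruno's formula is built by successive contractions along single indices. Therefore
\[
a_j(t)\le\mathbf 1_{\{j=1\}}+\int_0^t\sum_{\mathcal Q}|\mathcal Q|!\prod_{S\in\mathcal Q}a_{|S|}(t')\,dt',
\]
where $\mathcal Q$ ranges over the set partitions of $\{1,\dots,j\}$. In particular $a_1(1)\le e$.

Let $\varphi(t,z)$ solve $\partial_t\varphi=\varphi/(1-\varphi)$ with $\varphi(0,z)=z$. The derivatives $\partial_z^j\varphi(t,0)$ satisfy the same system with equality. By induction on $j$ and Gr\"onwall's inequality, they dominate $a_j(t)$. As long as $|\varphi|\le1/2$, we have $|\partial_t\varphi|\le2|\varphi|$. So for complex $|z|\le1/16$ and $t\le1$, the solution exists, is holomorphic in $z$, and satisfies $|\varphi|\le e^2/16<1/2$. Cauchy's estimate gives $a_j(1)\le j!\,16^j$.
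\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
First suppose that $\mu$ is isotropic. Its support is compact, so $\nabla b_{\tau'}\preceq I/2$ everywhere for some $\tau'>\tau$. Then $\pi_{\tau'}$ is $\frac12$-strongly log-concave. By (F1), it is the image of $\gamma$ under a $\sqrt2$-Lipschitz map $F_0$. Let $\Psi$ be the flow map of \eqref{eq:flow} from time $\tau'$ to time $\tau$, and set $F=\Psi\circ F_0$.

Let $x_t\sim\pi_t$, for $t\in[\tau,\tau']$, be the trajectory with $x_{\tau'}=F_0(G)$. Let $1\ge\lambda_1(t)\ge\dots\ge\lambda_d(t)\ge0$ be the eigenvalues of $\nabla b_t(x_t)$. Write $\chi_i(t)=\mathbf 1\{\lambda_i(t)\ge3e^{-2t}\}$. Then $\lambda_i(t)\le3e^{-2t}+\chi_i(t)$, and (F3) gives
\begin{equation}\label{eq:bad}
\sum_i\E\chi_i(t)\le Cd\exp(-e^{2\alpha t}).
\end{equation}

The Jacobian of the backward flow solves a linear equation with symmetric coefficient matrix $\nabla b_t(x_t)$. On the $l$th exterior power, the induced coefficient has largest eigenvalue $\lambda_1+\dots+\lambda_l$. So the product of the $l$ largest singular values of $\nabla\Psi$ is at most $\exp\int_\tau^{\tau'}(\lambda_1+\dots+\lambda_l)\,dt$. This holds for every $l$, and weak majorization yields
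\[
\|\nabla\Psi(x_{\tau'})\|_p^p\le\sum_i\exp\Bigl(p\int_\tau^{\tau'}\lambda_i\,dt\Bigr)\le e^{3p/2}\sum_i\exp\Bigl(p\int_\tau^{\tau'}\chi_i\,dt\Bigr).
\]
Since $\int_\tau^t\chi_i\le t$, the fundamental theorem of calculus gives
\[
\exp\Bigl(p\int_\tau^{\tau'}\chi_i\,dt\Bigr)\le1+p\int_\tau^{\tau'}\chi_i(t)\,e^{pt}\,dt .
\]
Taking expectations and using \eqref{eq:bad},
\[
\E\|\nabla F\|_p^p\le2^{p/2}e^{3p/2}d\Bigl(1+Cp\int_0^\infty\exp\bigl(pt-e^{2\alpha t}\bigr)\,dt\Bigr)\le d\,p^{Cp}.
\]
The last step holds because the integral is at most $\Gamma(p/(2\alpha))/(2\alpha)$.

By \eqref{eq:bad} we also have $\int\|\nabla b_\tau\|_4^4\,d\pi_\tau\le Cde^{-8\tau}$. The field $b_\tau\circ F$ has mean zero. The Gaussian Poincar\'e inequality and H\"older's inequality therefore give
\[
\int|b_\tau|^2\,d\pi_\tau\le\Bigl(\int\|\nabla b_\tau\|_4^4\,d\pi_\tau\Bigr)^{1/2}\bigl(\E\|\nabla F\|_4^4\bigr)^{1/2}\le Cde^{-4\tau}.
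\]
This holds for every $\tau\ge0$, and $\pi_t\to\gamma$ in $W_2$ as $t\to\infty$. Following \eqref{eq:flow}, we get
\[
W_2(\pi_\tau,\gamma)\le\int_\tau^\infty\|b_t\|_{L^2(\pi_t)}\,dt\le Ce^{-2\tau}\sqrt d .
\]

For a general covariance $\Sigma\preceq I$, write $X=\Sigma^{1/2}\tilde X$ with $\tilde X$ isotropic, log-concave and compactly supported. If $\Sigma$ is singular, use independent uniform coordinates on its kernel. With $G'$ an independent copy of $G$, the law $\pi_\tau$ is that of
\[
\Sigma^{1/2}(e^{-\tau}\tilde X+G)+(I-\Sigma)^{1/2}G' .
\]
The linear map $(x,x')\mapsto\Sigma^{1/2}x+(I-\Sigma)^{1/2}x'$ is a contraction that sends the standard Gaussian to the standard Gaussian. So the $W_2$ bound carries over. If $\tilde F$ is the map constructed for $\tilde X$, take $F(z,z')=\Sigma^{1/2}\tilde F(z)+(I-\Sigma)^{1/2}z'$. Then $\|\nabla F\|_p\le\|\nabla\tilde F\|_p+d^{1/p}$, which proves the moment bound.
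\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $F$ be the map of Lemma~\ref{lem:param}, and set
\[
\ell=e(2k)^{C_1},\qquad\theta=\frac1{16ek},\qquad K=\lceil\ell^2/\theta^2\rceil\le k^C .
\]
Use the singular value decomposition to write $\nabla F=S+R$, where $R$ collects the singular values larger than $\ell$. The moment bound with $p=2k$ gives
\[
\E\|R\|_\HS^2\le\ell^{2-2k}\,\E\|\nabla F\|_{2k}^{2k}\le\ell^2e^{-2k}d .
\]
Let $g$ be a tensor field with $\|\nabla g\|_*\le a$ everywhere. By the chain rule,
\[
\|\nabla(g\circ F)\|_\HS\le\ell\,\|(\nabla g)\circ F\|_\HS+a\|R\|_\HS .
\]
With $\Pi$ the projection onto degrees less than $K$, (F2) now gives
\begin{equation}\label{eq:step}
\|g\|_{L^2(\rho)}\le\|\Pi(g\circ F)\|_{L^2(\gamma)}+\theta\|\nabla g\|_{L^2(\rho)}+\theta ae^{-k}\sqrt d .
\end{equation}

Define the seminorm
\[
[f]=\sum_{j=0}^{k-1}\theta^j\bigl\|\Pi\bigl((\nabla^jf)\circ F\bigr)\bigr\|_{L^2(\gamma)} .
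\]
Let $h=f-\tilde f$ with $f,\tilde f\in\mathcal A$. For $1\le j\le k$ we have $\theta^j\|\nabla^jh\|_*\le2e^{-j}$. Apply \eqref{eq:step} successively to $g=h,\nabla h,\dots,\nabla^{k-1}h$:
\[
\|h\|_{L^2(\rho)}\le[h]+\theta^k\|\nabla^kh\|_{L^2(\rho)}+e^{-k}\sqrt d\sum_{j=1}^k2e^{-j}\le[h]+4e^{-k}\sqrt d .
\]
The seminorm factors through a normed space of dimension at most $q=k\,d^k(2d+1)^K$, and $[f]\le11\sqrt d$ for $f\in\mathcal A$. By the volumetric bound, $\mathcal A$ splits into at most $(1+44e^k)^q\le\exp(d^{k^C})$ sets of diameter at most $e^{-k}\sqrt d$ in this seminorm. Each has $L^2(\rho)$-diameter at most $5e^{-k}\sqrt d$.
\end{proof}

\section{Lower Bound Analysis}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We start on the line. Let $\psi$ be the real even function with Fourier transform $\hat\psi(\xi)=\exp(-\cosh(\xi/2))$. Since $\cos1>0$, we may shift the inversion contour to $\operatorname{Im}\xi=\pm2$. This gives $|\psi^{(j)}(x)|\le Ce^{-2|x|}$ for $j\le3$. For large $t$, put $\omega=4\log t+3$ and
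\[
p(x)\propto e^{-\sqrt{1+x^2}},\qquad h(x)=c_0\,\omega^{-3}\psi(x)\sin(\omega x),\qquad q=p+h' .
\]
The function $g=h'/p$ and its first two derivatives are bounded by $Cc_0e^{-|x|}$. For a small constant $c_0$, it follows that $q=p(1+g)$ is a probability density and
\[
(\log q)''\le-(1+x^2)^{-3/2}+2|g''|\le0 .
\]
Thus $p$ and $q$ are log-concave with bounded variance. Their distribution functions differ by $h$, so $W_1(p,q)=\int|h|\ge c\omega^{-3}$.

For $|\xi|\le1$ we have $|\hat h(\xi)|\le\exp(-\cosh((\omega-1)/2))\le e^{-t^2}$, and $|\hat h|\le1$ everywhere. By Fourier inversion,
\[
\bigl\|(q-p)*\mathcal N(0,t^2)\bigr\|_\infty\le\frac1{2\pi}\int|\xi|\,|\hat h(\xi)|\,e^{-t^2\xi^2/2}\,d\xi\le e^{-t^2/2}.
\]
Now divide both random variables by $t$. The resulting laws have variance at most one, and their $W_2$ distance is at least $c/(t\log^3t)$. After unit noise, their densities differ by at most $te^{-t^2/2}$, and both have uniformly exponential tails. Splitting at $|x|=t^2$ bounds their total variation distance by $e^{-ct^2}$. A maximal coupling and the bounded fourth moments give a bound of the same form for their $W_2$ distance.

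Take $t=c'/(\varepsilon\log^3(1/\varepsilon))$ with $c'$ small, so that the clean laws are at least $3\varepsilon$ apart. Let $\mu,\nu$ be their $d$-fold products. Additivity of $W_2^2$ gives the first claim. An estimator with error $\varepsilon\sqrt d$ distinguishes $\mu$ from $\nu$ with probability at least $9/10$ under each. This requires $nd\,e^{-ct^2}\ge4/5$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Noisy samples can be simulated from clean ones, so we take $\sigma=0$. After rescaling, we may allow covariance $4I$ and error $2\varepsilon\sqrt d$. Let $k$ be the largest even integer with $576k^5\varepsilon\le1$, and let $\beta=1/(8k^3)$. Then $k$ is large and $d\ge576^2k^{10}$.

\emph{The family.} Let $A$ be a tensor of order $k$ with i.i.d.\ standard Gaussian entries. Consider the $k$-spin Hamiltonian and its Gibbs measure,
\[
H(x)=d^{-(k-1)/2}\langle A,x^{\otimes k}\rangle,\qquad
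\mu^A(dx)\propto\mathbf 1_{\{|x|\le\sqrt d\}}\,e^{-|x|^2/4+\beta H(x)}\,dx .
\]
We have $\E H(x)H(x')=d\,(x\cdot x'/d)^k$. Let $\|A\|$ be the supremum of $\langle A,v_1\otimes\dots\otimes v_k\rangle$ over unit vectors. The Sudakov--Fernique inequality gives $\E\|A\|\le k\sqrt d$. By Gaussian concentration, the event $\mathcal G=\{\|A\|\le2k\sqrt d\}$ has probability at least $0.99$. On $\mathcal G$, throughout the ball $|x|\le\sqrt d$,
\[
|H|\le2kd,\qquad|\nabla H|\le2k^2\sqrt d,\qquad\|\nabla^2H\|_{\mathrm{op}}\le2k^3 .
\]
So for $A\in\mathcal G$, the law $\mu^A$ is symmetric and $\frac14$-strongly log-concave. In particular its covariance is at most $4I$. For independent $X,X'\sim\mu^A$ we have
\begin{equation}\label{eq:overlap}
\E(X\cdot X'/d)^k\le\zeta:=(4k/d)^{k/2},\qquad\E(|X|^2/d)^k\ge\frac d{d+8k}.
\end{equation}
The first bound follows from (F1) and $|X'|\le\sqrt d$. For the second, note that $x\cdot\nabla(|x|^2/4-\beta H)\le3d/4$ on the ball. Hence $|X|/\sqrt d$ stochastically dominates the law with density proportional to $r^{d/4-1}$ on $[0,1]$. Both bounds also hold with any $\beta'\in[0,\beta]$ in place of $\beta$.

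\emph{The mean of $H$ is large.} Let $\mu^0$ be the law with $A=0$, and put $f(\beta')=\log\int e^{\beta'H}\,d\mu^0$. Gaussian integration by parts gives
\[
\E f'(\beta')=\beta'd\ \E\bigl[(|X|^2/d)^k-(X\cdot X'/d)^k\bigr],
\]
where $X,X'$ are conditionally independent samples from the Gibbs measure at $\beta'$. Given $A$, the bracket has non-negative mean, and on $\mathcal G$ its mean is at least $0.98$ by \eqref{eq:overlap}. Hence $\E f(\beta)\ge0.485\beta^2d$.

As a function of $A$, $f(\beta)$ is $\beta\sqrt d$-Lipschitz, so its variance is at most $\beta^2d$. Since $\beta\sqrt d\ge70$, Chebyshev's inequality gives $f(\beta)\ge\beta^2d/3$ with probability at least $0.99$. In that case, convexity of $f$ and $f(0)=0$ yield
\[
\int H\,d\mu^A=f'(\beta)\ge\beta d/3 .
\]

\emph{Testing.} Suppose that an estimator succeeds with $n$ samples. Fix a countable $W_2$-dense subset of $\{\mu^A:A\in\mathcal G\}$. Replace the output by the first member $\tilde\mu$ of this subset within $4\varepsilon\sqrt d$ of it, or by a fixed member if there is none. When $A\in\mathcal G$ and the estimator succeeds, $W_2(\tilde\mu,\mu^A)\le6\varepsilon\sqrt d$. The means of $H$ under the two laws then differ by at most $12k^2\varepsilon d\le\beta d/6$. So if the samples come from $\mu^A$, the event
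\[
\mathcal E=\Bigl\{A\in\mathcal G,\ \int H\,d\tilde\mu\ge\beta d/6\Bigr\}
\]
has probability at least $4/5$.

Suppose instead that the samples come from $\mu^0$, independently of $A$. Given $\tilde\mu$, the variable $\int H\,d\tilde\mu$ is a centered Gaussian with variance at most $d\zeta$, by \eqref{eq:overlap}. Then $\mathcal E$ has probability at most $\exp(-\beta^2d/(72\zeta))$.

On $\mathcal G$ we have $d\mu^A/d\mu^0\le e^{4\beta kd}\le e^{d/2}$. Comparing the two experiments gives
\[
\frac45\le\exp\Bigl(\frac{nd}2-\frac{\beta^2d}{72\zeta}\Bigr).
\]
Therefore $n\ge\beta^2/(72\zeta)\ge d^{k/4}$. Since $k\ge c\varepsilon^{-1/5}$, the claim follows.
\end{proof}

\end{document}
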